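# Bias amplification in hazard ratios after selecting predictors of censoring

Claude

*Autonomous unpublished manuscript*

**Summary.** Triple selection protects a Cox analysis against informative censoring by adding to the model the covariates that predict censoring. Some of these covariates predict nothing else. We ask what they do to the exposure effect when a common cause of survival and censoring has been left out. Under the null hypothesis and shape conditions that cover normal covariates, we show that every such covariate moves the limit of the Cox estimator further from the truth, if and only if one function of the exposure distribution is log-concave. In a trial with equal allocation, the condition is that the hazard ratio of treatment for censoring lies between $1/r^*$ and $r^*$, where $r^*=11.016\ldots$. When the omitted cause has a weak effect on survival, the bias grows by a larger factor than the variance, and triple selection has a larger Type I error than the post-Lasso. The bias can be multiplied by an arbitrarily large factor while the standard error barely changes.

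## 1. Introduction

A Cox analysis of an exposure effect presumes that the covariates in the model make censoring non-informative. Van Lancker, Dukes and Vansteelandt (2020, 2021) showed that selecting covariates by their association with survival alone can destroy this property. Their "poor man's" and "triple selection" procedures therefore also retain the predictors of censoring. These will include variables, such as distance to the clinic, that affect drop-out and nothing else. Van Lancker et al. (2021) treat such variables as a matter of precision, which is right when the measured covariates suffice. However, the reasons for drop-out are seldom all recorded.

For confounding, it is known that adjusting for pure predictors of exposure can amplify the bias from unmeasured variables (Bhattacharya and Vogt, 2007; Pearl, 2010; Wooldridge, 2016). In linear models, the bias is multiplied by the variance inflation factor. Ding, VanderWeele and Robins (2017) went beyond linear models, giving monotonicity conditions under which full nonparametric adjustment is worse than none. For missing outcomes, Thoemmes and Rose (2014) and Curnow et al. (2024) found that imputation based on pure predictors of missingness can increase bias. We know of no corresponding theorem for censoring. There the selected population changes over time, and the estimand is defined implicitly by a misspecified partial likelihood.

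In this article, we obtain the following results.

1. The limit of the Cox estimator is strictly monotone in the set of censoring predictors adjusted for. This is exact, and holds for any number of covariates, any baseline hazards and any strength of the omitted variable.
2. The condition that we need on the exposure is necessary as well as sufficient. It holds for every exposure with a log-concave density, and gives an explicit threshold for a binary exposure.
3. Under local departures from non-informative censoring, the Type I error also increases with every added covariate. In contrast to the linear theory, the amplification factor strictly exceeds the variance inflation factor.

These results do not contradict the theorem of Van Lancker et al. (2021), which assumes non-informative censoring given the measured covariates. They describe what their procedures do when that assumption fails. We work at or near the null hypothesis, where the non-collapsibility of the hazard ratio does not obscure the meaning of bias.

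Section 2 sets out the model. Section 3 states the results, and Section 4 works out an example. Section 5 is a discussion, and Appendix A contains the proofs.

## 2. Motivation

Let $T$ be the survival time, $C$ the censoring time and $\tau<\infty$ the end of the study. We observe i.i.d. copies of $U=\min(T,C,\tau)$, $\delta=I\{T\le\min(C,\tau)\}$ and
$$X=(X_0,\dots,X_p)'=(A,Z_1,\dots,Z_p)',$$
where $A$ is the exposure. A further variable $W$ is not observed. Write $R(t)=I(U\ge t)$.

**Assumption 1.** The variables $A,Z_1,\dots,Z_p$ and the pair $(T,W)$ are mutually independent. Each $X_j$ is non-degenerate and has an everywhere finite moment generating function. Censoring follows the Cox model
$$P(C>t\mid X,T,W)=\exp\{-\Lambda^C(t)e^{\eta'X+W}\},\tag{1}$$
where $\Lambda^C$ is continuous and finite on $[0,\tau]$ and all $\eta_j>0$. We write $\kappa=\eta_0$.

Thus the exposure has no effect, there is no confounding, and the $Z_j$ predict only censoring. The signs of the non-zero coefficients $\eta_j$ are a matter of coding.

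**Assumption 2.** The variable $W$ has a density $g$. Given $W=w$, the time $T$ has hazard $\lambda(t\mid w)$ and survival function $S(t\mid w)>0$ on $[0,\tau]$. For each $t$, the function $g(w)S(t\mid w)$ is log-concave and $\lambda(t\mid w)$ is non-decreasing in $w$. On a set of times of positive measure, $\Lambda^C(t)>0$ and $\lambda(t\mid W)$ is non-degenerate.

This says that frailer subjects drop out sooner. It holds when any number of omitted, jointly normal covariates enter Cox models for $T$ and $C$ with positively correlated linear predictors (Appendix A.1).

For $B\subseteq\{1,\dots,p\}$, consider the Cox regression of survival on $A$ and $(Z_j)_{j\in B}$. Its estimator converges (Struthers and Kalbfleisch, 1986) to the maximizer $\theta(B)$ of
$$\ell(\theta)=E[\delta\{\theta'X-\log s(U,\theta)\}],\qquad s(t,\theta)=E\{R(t)e^{\theta'X}\},$$
over vectors supported on $\{0\}\cup B$. Let $\alpha(B)=\theta_0(B)$ be the exposure coefficient. The true effect is zero, so $\alpha(B)$ is the asymptotic bias. Our question is how it depends on $B$.

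## 3. The Effect of Adjusting for Predictors of Censoring

### 3.1 Regression Adjustment

Call a random variable $\xi$ *regular* if
$$\psi_\xi(u)=E\exp(-e^{u+\xi})$$
is log-concave in $u\in\mathbb R$. Equivalently, an exponential time with random rate $e^\xi$ has increasing generalized failure rate (Lariviere, 2006).

**Theorem 1 (Every predictor of censoring adds bias).** *Fix the law of $A$ and $\kappa>0$. The following are equivalent.*

*(i) $\kappa A$ is regular.*

*(ii) In every model that satisfies Assumptions 1 and 2 and in which the $Z_j$ have log-concave densities,*
$$\alpha(B')<\alpha(B)<0\qquad\text{whenever }B\subsetneq B'.\tag{2}$$

*Under (i), these models also have $\theta_j(B)<0$ for all $j\in B$. If (i) fails, there is such a model, with $p=1$ and a Cox model for $T$ given $W$, in which $\alpha(\emptyset)<\alpha(\{1\})<0$.*

**Corollary 1 (Which exposures are regular).** *If $A$ has a log-concave density, then (i) holds for every $\kappa$. If $A$ is binary with $P(A=1)=q$, then (i) holds if and only if*
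$$(\kappa+\operatorname{logit}q)\tanh(\kappa/2)\le2.\tag{3}$$

For $q=1/2$, condition (3) reads $e^\kappa\le11.016\ldots$. The bound is about $7.1$ for $q=2/3$ and about $18.6$ for $q=1/3$. Amplification is therefore the rule unless drop-out differs enormously between the arms.

Several binary variables can also be accommodated.

**Proposition 1 (Binary covariates).** *Let Assumptions 1 and 2 hold. Suppose that $X_j$ is binary with $P(X_j=1)=q_j$ for $j$ in a set $F\subseteq\{0,\dots,p\}$, and has a log-concave density otherwise. Then (2) holds, and $\theta_j(B)<0$ for $j\in B$, provided that*
$$\sum_{j\in F}(e^{\eta_j}-1)\{1+\max(\operatorname{logit}q_j,0)\}\le4.\tag{4}$$

#### 3.1.1 Intuition for the threshold

Being uncensored is a collider, and it tends to make the causes of censoring negatively associated in the risk set. Exposed subjects at risk have lower $W$, so the exposure looks protective. For the same reason, $Z_j$ looks protective. Exposed subjects at risk also have lower $Z_j$. A model that includes $Z_j$ therefore expects them to do worse, and credits the exposure with an even larger benefit.

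The delicate step is the second, because it pools the arms. When $\kappa$ is very large, the exposed subjects who remain have very low $W$. Raising $Z_j$ removes mainly those subjects, and can raise the mean of $W$ in the risk set. Regularity of $\kappa A$ is exactly what excludes this.

**Remark 1 (Measured confounders and correlated covariates).** Inequality (2) persists if all fits are stratified on a discrete measured confounder and the hypotheses hold within strata. Indeed, $\ell$ is then a sum over strata, and the inequalities (A2) that drive the proof can be summed. If $Z$ is normal with any non-singular covariance matrix, then (i) gives $\alpha(B')\le\alpha(B)<0$. To see this, orthogonalize the covariates, taking first those in $B$ and then those in $B'\setminus B$. New coordinates that do not enter (1) are independent of all other variables and have no effect on $\alpha$.

### 3.2 Stratification

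No shape condition on the covariates is needed if one stratifies on them. Let $Z$ take finitely many values, for instance the cells formed by several dependent factors. Replace $\sum_{j\ge1}\eta_jZ_j$ in (1) by any non-degenerate $v(Z)$. Let $\alpha_{\rm str}$ be the limit of the Cox estimator that has a separate baseline hazard for each value of $Z$.

**Theorem 2 (Stratified analysis).** *Let Assumptions 1 and 2 hold with this modification, and let $\kappa A$ be regular. Then $\alpha_{\rm str}<\min\{\alpha(\emptyset),0\}$. There are such models with $\alpha_{\rm str}<0<\alpha(\emptyset)$.*

Stratification thus always pushes the estimate in the same direction, and it can reverse the sign of the bias. The last statement also shows that Theorem 1 needs some condition on the $Z_j$.

### 3.3 Asymptotic Properties of the Tests

To compare Type I errors, we let the dependence weaken with the sample size $n$. Keep the model for $X$ and $C$, with $p$ fixed, and let $W$ be independent of $X$ with a log-concave density. Let the hazard of $T$ given $(X,W)$ be
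$$\lambda_0(t)\exp\{(aA+bW)/\sqrt n\},\tag{5}$$
where the cumulative baseline hazard satisfies $\Lambda_0(\tau)<\infty$ and $\int_0^\tau\Lambda^C\,d\Lambda_0>0$. The constants $a$ and $b$ may have either sign.

Under $a=b=0$, let $\operatorname{Cov}_t$ denote covariance given $R(t)=1$, and define
$$J=\int_0^\tau s(t,0)\operatorname{Cov}_t(X)\,d\Lambda_0(t),\qquad m=-\int_0^\tau s(t,0)\operatorname{Cov}_t(X,W)\,d\Lambda_0(t).$$
With $D=\{0\}\cup B$, put $\mu(B)=(J_{DD}^{-1}m_D)_0$ and $\sigma^2(B)=(J_{DD}^{-1})_{00}$.

**Theorem 3 (Bias grows faster than variance).** *Suppose that $\kappa A$ is regular and the $Z_j$ have log-concave densities, or that $X$ is as in Proposition 1. Under (5), the Cox estimator adjusted for $B$ satisfies*
$$\sqrt n\,\hat\alpha(B)\ \xrightarrow{d}\ N\{a-b\mu(B),\ \sigma^2(B)\},$$
*where $\mu(B)>0$. For $B\subsetneq B'$,*
$$1<\frac{\sigma^2(B')}{\sigma^2(B)}<\frac{\mu(B')}{\mu(B)},\tag{6}$$
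*and for $j\notin B'$,*
$$\mu(B'\cup\{j\})-\mu(B')>\mu(B\cup\{j\})-\mu(B).\tag{7}$$
*If $A$ is binary with $P(A=1)=q$, then $\sigma^2(B)\le\sigma^2(\emptyset)/(1-q)$.*

By (7), each covariate does more harm the more have already been included. Checking the change in the estimate for one covariate at a time therefore understates their joint effect. The variance, by contrast, can at most double in a trial with equal allocation.

**Corollary 2 (Type I error after selection).** *In Theorem 3, let $a=0$ and $b\ne0$. Consider two-sided Wald tests whose standard errors are consistent when $a=b=0$. Their limiting Type I error is strictly increasing in $B$. If the Lasso penalties, applied to sample-average losses, satisfy $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then triple selection has a strictly larger limiting Type I error than the post-Lasso.*

These penalties include the order $\{\log(p\vee n)/n\}^{1/2}$ in the theory of Van Lancker et al. (2021). The comparison also applies to the poor man's approach whenever its censoring step retains the $Z_j$ with probability tending to one.

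## 4. A Worked Example

In the setting of Section 3.3, let $X$ and $W$ be normal. Put $\xi=\eta'X+W$, $\omega^2=\operatorname{Var}(\xi)$ and $v_B=\operatorname{Var}(\eta_D'X_D)$. Selection into the risk set depends on $(X,W)$ only through $\xi$, and the residual of $(X,W)$ on $\xi$ is independent of $\xi$. With $\Sigma=\operatorname{Cov}(X)$, this gives the classical Pearson–Aitken form
$$J=d\,(\Sigma-k\,\Sigma\eta\eta'\Sigma/\omega^2),\qquad m=d\,k\operatorname{Var}(W)\,\Sigma\eta/\omega^2.$$
Here $d=P(\delta=1)$, and $k$ is the average of $1-\operatorname{Var}_t(\xi)/\omega^2$ over the observed event times. The Sherman–Morrison formula yields
$$\mu(B)=\frac{k\kappa\operatorname{Var}(W)}{\omega^2-kv_B},\qquad d\,\sigma^2(B)=\frac1{\operatorname{Var}(A)}+\frac{k\kappa^2}{\omega^2-kv_B}.$$

Now let the $Z_j$ become strong predictors of censoring, so that $\omega\to\infty$ with $E\xi=c\,\omega$. Keep everything else fixed, with $\Lambda^C(t)>0$ for $t>0$. On the scale of $\omega$, selection becomes truncation to $\xi<0$. Hence $1-k\to\operatorname{Var}(G\mid G<-c)$, where $G$ is standard normal. For $B=\{1,\dots,p\}$,
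$$\frac{\mu(B)}{\mu(\emptyset)}\to\frac1{\operatorname{Var}(G\mid G<-c)},\qquad\frac{\sigma^2(B)}{\sigma^2(\emptyset)}\to1.$$

When half of the subjects drop out ($c=0$), the bias is multiplied by $\pi/(\pi-2)\approx2.75$. Both biases shrink with $\omega$, so to compare the tests we scale $b$ to make the unadjusted bias half a standard error. At the 5% level, the post-Lasso then rejects with probability 8% and triple selection with probability 28%. As $c\to\infty$, the amplification factor is unbounded.

Van Lancker et al. (2021) note that collider associations in the risk set are usually weak. Here the association between $A$ and $Z$ is too weak to affect the standard error. It nevertheless matters for the bias, which is itself a collider effect.

## 5. Discussion

Selecting predictors of censoring is meant to catch covariates that also have a modest effect on survival. We have shown that this has a systematic cost when some common cause remains unmeasured. The cost is easy to misread. By Theorem 1, pure predictors of censoring appear prognostic, so the change in the estimate looks like the removal of bias. In large samples, even selection based on survival alone will pick them up. Recognizing them therefore calls for subject-matter knowledge.

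Once recognized, they are informative. Under Assumption 1, $A$ is independent of $(U,\delta)$ given $\eta'X$. Conditioning on the linear predictor of the censoring model, *including its exposure term*, therefore removes the bias that conditioning on its covariates amplifies. This is the selection-index idea of Heckman (1979) and Ahn and Powell (1993). We have not developed inference for it with an estimated index.

Our results do not cover fixed non-zero exposure effects, or prognostic covariates that are entered linearly rather than through strata. The case in which healthier subjects drop out sooner is covered by Theorem 3, but not by Theorems 1 and 2 as stated.

## Appendix A. Proofs

Three classical ideas are used. Selection on a sum of log-concave variables induces negative dependence (Efron, 1965; Karlin and Rinott, 1980). Maximizers of supermodular functions move monotonically (Topkis, 1978). An inverse matrix can be expanded as a sum over walks (Malioutov et al., 2006). We prove the versions that we need.

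We also use the theorem of Prékopa (1973): integrating a log-concave function over some of its arguments leaves a log-concave function. To *tilt* a law by $e^{cx}$ is to reweight it by that function and normalize. Tilting preserves log-concavity of a density.

### A.1 Two lemmas

**Lemma 1.**

*(a) Constants are regular. Adding an independent variable with a log-concave density preserves regularity.*

*(b) If $\xi$ is regular, $c>0$ and $Ee^{-c\xi}<\infty$, then the law of $\xi$ tilted by $e^{-c\xi}$ is regular.*

*(c) If $\xi$ is regular, then $\log\psi_\xi$ is strictly concave.*

*Proof.* (a) The function $\exp(-e^u)$ is log-concave. If $\psi_\xi$ and $f$ are log-concave, so is $\int\psi_\xi(u+z)f(z)\,dz$, by Prékopa's theorem.

(b) The gamma integral gives
$$E\{e^{-c\xi}\exp(-e^{u+\xi})\}=\frac1{\Gamma(c)}\int_{\mathbb R}e^{cz}\,\psi_\xi\{\log(e^u+e^z)\}\,dz.$$
The function $\log(e^u+e^z)$ is convex, and $\log\psi_\xi$ is concave and decreasing. The integrand is therefore log-concave in $(u,z)$, and Prékopa's theorem applies.

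(c) The function $\log\psi_\xi$ is real analytic. If it were affine on an interval, it would be affine everywhere. But it tends to $0$ at $-\infty$ and to $-\infty$ at $+\infty$. ∎

For the example after Assumption 2, write the survival linear predictor as $cW+W'$, with $c>0$ and $W'$ normal (possibly constant) and independent of $W$. Then $S(t\mid w)=\psi_{W'}\{\log\Lambda_0(t)+cw\}$. By Lemma 1, this is log-concave in $w$, and its hazard is strictly increasing in $w$ wherever $\lambda_0(t)>0$.

**Lemma 2.** *Let $(Y_1,Y_2)$ have law proportional to $\psi(y_1+y_2)\nu_1(dy_1)\nu_2(dy_2)$, where $0<\psi\le1$ and $\log\psi$ is strictly concave on an interval containing all values of $y_1+y_2$. Let $\phi$ be non-decreasing, $\nu_1$-integrable and not almost surely constant. Then $E\{\phi(Y_1)\mid Y_2=y\}$ is strictly decreasing in $y$. If $\nu_2$ is non-degenerate with finite mean, then $\operatorname{Cov}\{\phi(Y_1),Y_2\}<0$. Both conclusions are reversed if $\log\psi$ is strictly convex.*

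*Proof.* For $y<y'$, the ratio of the conditional laws of $Y_1$ at $y'$ and at $y$ is proportional to $\psi(y_1+y')/\psi(y_1+y)$. This is strictly decreasing in $y_1$. A strictly decreasing function and a non-constant non-decreasing function of the same variable have negative covariance. Applying this fact first to $Y_1$ and then to $Y_2$ gives the two claims. The convex case is the same with the signs reversed. ∎

### A.2 Proof that (i) implies (ii) in Theorem 1

We use only the following property of $X$.

**(R)** If each $X_j$ is tilted by $e^{\theta_jx_j}$ with $\theta_j\le0$, then every sum of a subset of the independent terms $\eta_jX_j$ is regular.

Under (i), with log-concave $Z_j$, it follows from Lemma 1(a) and (b).

*Step 1: the maximizers exist.* Let $\operatorname{Cov}_{t,\theta}$ refer to the law reweighted by $R(t)e^{\theta'X}$. Differentiation gives
$$\partial_j\ell(0)=\int_0^\tau s(t,0)\operatorname{Cov}_{t,0}\{X_j,\lambda(t\mid W)\}\,dt,\qquad\partial_j\partial_k\ell(\theta)=-E\{\delta\operatorname{Cov}_{U,\theta}(X_j,X_k)\}.$$
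The laws of $X$ in any risk set and among the events are equivalent to its marginal law. Under that law, $\theta'X$ is non-degenerate for $\theta\neq0$. Hence $\ell$ is strictly concave, and for $\theta\ne0$,
$$\lim_{c\to\infty}\ell(c\theta)/c=E\{\delta(\theta'X-\operatorname{ess\,sup}\theta'X)\}<0.$$
So $\ell$ has compact upper level sets, and a unique maximizer on each non-empty closed convex set.

*Step 2: signs of the derivatives.* If $\Lambda^C(t)=0$, the variables $X_0,\dots,X_p,W$ remain independent after reweighting. Otherwise, with $u=\log\Lambda^C(t)$, their law is proportional to
$$\exp(-e^{u+\eta'x+w})\ g(w)S(t\mid w)\,dw\ \prod_{j=0}^pe^{\theta_jx_j}P(X_j\in dx_j).\tag{A1}$$
Integrate out all but two of the terms $\eta_0X_0,\dots,\eta_pX_p,W$. The remaining pair has a law as in Lemma 2, with $\psi=\psi_\xi(u+\cdot)$. Here $\xi$ is the sum of the other terms under the product measure in (A1), normalized.

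For $\theta\le0$, this $\xi$ is regular by (R) and Lemma 1(a). Lemma 1(c), Lemma 2 and the last part of Assumption 2 now give
$$\partial_j\ell(0)<0,\qquad\partial_j\partial_k\ell(\theta)>0\quad(j\ne k,\ \theta\le0).\tag{A2}$$

*Step 3: a comparison.* Let $\theta^\circ\le0$ be supported on a set $D$. Suppose that $\partial_j\ell(\theta^\circ)\le0$ for all $j\in D$, with at least one strict inequality. We claim that the maximizer of $\ell$ over vectors supported on $D$ is strictly below $\theta^\circ$ in every coordinate of $D$.

Let $\theta^*$ maximize $\ell$ over such vectors subject to $\theta\le\theta^\circ$. The strict inequality shows that $\theta^*\ne\theta^\circ$. Suppose that $\theta^*_j=\theta^\circ_j$ for some $j\in D$. Optimality then requires $\partial_j\ell(\theta^*)\ge0$. But the segment from $\theta^\circ$ to $\theta^*$ lowers only other coordinates, so (A2) gives
$$\partial_j\ell(\theta^*)<\partial_j\ell(\theta^\circ)\le0,$$
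a contradiction. No constraint is active, so by concavity $\theta^*$ is the unconstrained maximizer. This proves the claim.

*Step 4: conclusion.* Taking $\theta^\circ=0$ shows that $\theta(B)$ is strictly negative on $\{0\}\cup B$. Next take $\theta^\circ=\theta(B)$ and $D=\{0\}\cup B'$. The derivatives at $\theta^\circ$ vanish on $\{0\}\cup B$. For $j\in B'\setminus B$, (A2) gives $\partial_j\ell(\theta^\circ)<\partial_j\ell(0)<0$. Step 3 yields (2). ∎

### A.3 Proof of the converse

If (i) fails, the smooth function $\log\psi_{\kappa A}$ is strictly convex on some interval $[u_0-2\epsilon,u_0+2\epsilon]$. Let $Z_1$ and $W$ be uniform on $[-\epsilon,\epsilon]$, and take $\eta_1=1$ and $\tau=3$. Let $\lambda(t\mid w)=\lambda_0(t)e^w$, where $\lambda_0$ equals $1$ on $[0,1]$, $0$ on $(1,2]$ and $\rho$ on $(2,3]$. Let $\Lambda^C$ vanish on $[0,1]$, rise linearly on $[1,2]$ and equal $e^{u_0}$ on $[2,3]$. Assumptions 1 and 2 hold for every $\rho>0$.

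Let $\rho\downarrow0$. The first period contributes nothing to $\partial_j\ell(0)$ or to $\partial_0\partial_1\ell$. Thus
$$\partial_j\ell(0)=\rho c_j+o(\rho),\qquad c_j=s(2,0)\operatorname{Cov}_{2,0}(X_j,e^W).$$
By (A1) and Lemma 2, $c_0<0$ because $Z_1$ is regular, and $c_1>0$ by the choice of $u_0$. Likewise $\partial_0\partial_1\ell>0$ everywhere, because only the log-concave $W$ is integrated out. This cross-derivative is $O(\rho)$ on compact sets, since $P(\delta=1,U>2)=O(\rho)$.

The first period makes $\ell$ strongly concave near $0$, uniformly in $\rho$. Hence $\theta(\emptyset)$ and $\theta(\{1\})$ are $O(\rho)$. At $\theta(\emptyset)$, the gradient of $\ell$ is therefore $(0,\rho c_1+o(\rho))$. By concavity, $\beta=\theta_1(\{1\})$ is positive for small $\rho$. It follows that
$$\partial_0\ell\{\alpha(\emptyset),\beta\}>0,\qquad\partial_0\ell(0,\beta)=\rho c_0+o(\rho)<0.$$
The root $\alpha(\{1\})$ of $\partial_0\ell(\cdot,\beta)$ lies strictly between $\alpha(\emptyset)$ and $0$. ∎

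### A.4 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* The first claim is Lemma 1(a). For binary $A$, put $l=\operatorname{logit}q$, $y=(e^\kappa-1)e^u$ and $\tilde q=\operatorname{expit}(l-y)$. Then
$$-(\log\psi_{\kappa A})'(u)=\frac y{e^\kappa-1}+y\tilde q.$$
This is non-decreasing if and only if
$$h(y):=y\tilde q(1-\tilde q)-\tilde q\le\frac1{e^\kappa-1}\qquad\text{for all }y>0.$$
We have $h'(y)=\tilde q(1-\tilde q)[2-y\tanh\{(y-l)/2\}]$. So $h$ is maximal at the unique positive solution $y^*$ of $y\tanh\{(y-l)/2\}=2$. There $\tilde q=(y^*-2)/(2y^*)$ and $h(y^*)=(y^*-2)/4$. The condition becomes
$$e^\kappa\le\frac{y^*+2}{y^*-2}=e^{y^*-l}.$$
The function $\kappa+l-2\coth(\kappa/2)$ is increasing in $\kappa>0$ and vanishes at $y^*-l$. The condition is therefore (3). ∎

*Proposition 1.* We verify (R). Condition (4) is preserved by negative tilts and by passing to subsets. By Lemma 1(a), it suffices to show that a sum of binary terms satisfying (4) is regular.

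For any $\xi$, let $H=-(\log\psi_\xi)'$. Under the law reweighted by $\exp(-e^{u+\xi})$, we have $H=E(e^{u+\xi})$ and $H'=H-\operatorname{Var}(e^{u+\xi})\le H$. Let $4c_j$ denote the $j$th summand of (4). We prove by induction that
$$H'\ge\Big(1-\sum c_j\Big)H,$$
where the sum is over the terms included in $\xi$. For the empty sum, $H'=H=e^u$.

Add a term $\eta_jX_j$, and call the new function $H_+$. Put
$$y=\int_u^{u+\eta_j}H,\qquad\tilde q=\operatorname{expit}(\operatorname{logit}q_j-y),\qquad\Delta=H(u+\eta_j)-H(u).$$
Differentiation gives
$$H_+(u)=(1-\tilde q)H(u)+\tilde qH(u+\eta_j),$$
$$H_+'(u)=(1-\tilde q)H'(u)+\tilde qH'(u+\eta_j)-\tilde q(1-\tilde q)\Delta^2.$$
The induction hypothesis and (4) give $0\le H'\le H$. Hence $0\le\Delta\le y$ and
$$\Delta\le(e^{\eta_j}-1)H(u)\le(e^{\eta_j}-1)H_+(u).$$
With $z=\operatorname{logit}\tilde q$, we have $y\le\max(\operatorname{logit}q_j,0)+|z|$ and $\tilde q(1-\tilde q)=1/\{4\cosh^2(z/2)\}$. Also $\cosh^2(z/2)\ge1+z^2/4\ge\max(1,|z|)$. Together these bounds give $\tilde q(1-\tilde q)\Delta^2\le c_jH_+(u)$, which completes the induction. By (4), $H'\ge0$. ∎

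### A.5 Proof of Theorem 2

Let $V=v(Z)$. Suppressing $t$, define
$$s_\alpha(v)=E\{R(t)e^{\alpha A}\mid V=v\},\qquad\bar a_\alpha(v)=E\{AR(t)e^{\alpha A}\mid V=v\}/s_\alpha(v),$$
and $f(v)=E\{R(t)\lambda(t\mid W)\mid V=v\}$. The stratified and unadjusted population scores are
$$Q_{\rm str}(\alpha)=E(\delta A)-\int_0^\tau E(\bar a_\alpha f)\,dt,\qquad Q(\alpha)=E(\delta A)-\int_0^\tau\frac{E(\bar a_\alpha s_\alpha)}{E(s_\alpha)}E(f)\,dt.$$
Both are strictly decreasing and have a root, by the argument of Step 1 in A.2. Their difference is
$$Q(\alpha)-Q_{\rm str}(\alpha)=\int_0^\tau E(s_\alpha)\operatorname{Cov}^*(\bar a_\alpha,\,f/s_\alpha)\,dt,$$
where $\operatorname{Cov}^*$ refers to the law of $V$ reweighted by $s_\alpha$. Times with $\Lambda^C(t)=0$ contribute nothing.

Fix $\alpha\le0$ and a time with $\Lambda^C(t)>0$. Integrate out $W$ and apply Lemma 2 to $(\kappa A,V)$. This shows that $\bar a_\alpha$ is strictly decreasing, and that $s_\alpha/s_0=E\{e^{\alpha A}\mid V=v,R(t)=1\}$ is non-decreasing. Next integrate out the regular variable $\kappa A$ and apply Lemma 2 to $(W,V)$. This shows that $f/s_0$ is non-increasing, and strictly so when $\lambda(t\mid W)$ is non-degenerate. The same is then true of $f/s_\alpha$. Consequently $Q_{\rm str}(\alpha)<Q(\alpha)$ for all $\alpha\le0$.

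Within each stratum, Lemma 2 applied to $(W,\kappa A)$ shows that the score at zero is negative. Thus $Q_{\rm str}(0)<0$ and $\alpha_{\rm str}<0$. If $\alpha(\emptyset)\le0$, then $Q_{\rm str}\{\alpha(\emptyset)\}<0$, so $\alpha_{\rm str}<\alpha(\emptyset)$.

For the last statement, let $V$ equal $0$ or $3$ with equal probability. By (3), $V$ is not regular. Choose $u_0$ and $\epsilon\le1$ for $\psi_V$ as in A.3, and use the same $W$ and hazards. Let $A$ be binary with $q=1/2$ and $\kappa=\epsilon$, so that $\kappa A$ is regular. After $V$ is integrated out, the convex case of Lemma 2 gives $Q(0)>0$. Hence $\alpha(\emptyset)>0$. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

*The limit law.* When $a=b=0$, the Cox model for $T$ holds with zero coefficients and independent censoring. The covariates have exponential moments, $P(U=\tau)>0$ and $J$ is positive definite. The expansion of Andersen and Gill (1982, Sections 3 and 4) therefore applies:
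$$\sqrt n\,\hat\theta_D=J_{DD}^{-1}\,n^{-1/2}\sum_{i=1}^n\int_0^\tau[X_{iD}-E\{X_D\mid R(t)=1\}]\,dM_i(t)+o_P(1),$$
where $M_i(t)=\delta_iI(U_i\le t)-\Lambda_0\{\min(t,U_i)\}$. With $Y=aA+bW$, the log likelihood ratio of (5), for the data augmented by $W$, is
$$\sum_i\Big\{\frac{\delta_iY_i}{\sqrt n}-\Lambda_0(U_i)(e^{Y_i/\sqrt n}-1)\Big\}=n^{-1/2}\sum_iY_iM_i(\tau)-\tfrac12E\{Y^2\Lambda_0(U)\}+o_P(1).$$
The laws are thus contiguous. By Le Cam's third lemma, the limit of $\sqrt n\,\hat\theta_D$ under (5) is normal with variance $J_{DD}^{-1}$ and mean $J_{DD}^{-1}(aJ_{D0}-bm_D)$. Its first coordinate is as claimed.

*The inequalities.* Step 2 of A.2, with $\theta=0$ and $W$ in place of $\lambda(t\mid W)$, gives $m_j>0$ and $J_{jk}<0$ for $j\ne k$. Rescale the coordinates of $X$ so that $J=I-N$, where $N$ has zero diagonal and positive entries elsewhere. This does not affect (6) or (7).

Since $J$ is positive definite, the largest eigenvalue of each principal submatrix of $N$ is below one. By the Perron–Frobenius theorem, this eigenvalue is the spectral radius. Neumann series and block inversion therefore give
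$$\mu(B)=\sum_{r\ge0}(N_{DD}^r\,m_D)_0,\qquad\sigma^2(B)=\sum_{r\ge0}(N_{DD}^r)_{00},\qquad\frac{\mu(B)}{\sigma^2(B)}=m_0+\sum_{r\ge0}N_{0B}N_{BB}^r\,m_B.$$
Each is a sum of positive terms indexed by walks that start at $0$ and stay in $D$. Enlarging $B$ adds terms to all three sums, which proves (6). The difference $\mu(B\cup\{j\})-\mu(B)$ is the sum over the walks in $D\cup\{j\}$ that visit $j$. Enlarging $B$ adds terms to this sum too, which proves (7).

For binary $A$, model (1) gives $P\{A=1\mid Z,R(t)=1\}\le q$. Writing $E_t$ and $\operatorname{Var}_t$ for moments in the risk set, we obtain, for every $\gamma$,
$$\operatorname{Var}_t(A-\gamma'Z)\ge E_t\operatorname{Var}_t(A\mid Z)\ge(1-q)E_t(A)\ge(1-q)\operatorname{Var}_t(A).$$
Integrate against $s(t,0)\,d\Lambda_0(t)$ and minimize over $\gamma$ supported on $B$. This gives $\sigma^{-2}(B)\ge(1-q)\sigma^{-2}(\emptyset)$. ∎

*Corollary 2.* By contiguity, the Wald statistic converges to $N\{-b\mu(B)/\sigma(B),1\}$. By (6), $\mu(B)/\sigma(B)$ is strictly increasing in $B$, and hence so is the rejection probability.

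When $a=b=0$, the averaged survival score at zero is $O_P(n^{-1/2})=o_P(\lambda_n)$. With probability tending to one, the survival Lasso therefore selects nothing, and the post-Lasso estimator is $\hat\alpha(\emptyset)$.

The third step of triple selection is a Lasso regression of the Schoenfeld residuals of $A$ on those of $Z$, computed at this consistent fit. Their Gram matrix, divided by $n$, converges to $J$. Since $\lambda_n\to0$, the Lasso coefficients converge to $J_{BB}^{-1}J_{B0}$ with $B=\{1,\dots,p\}$. Up to positive rescaling, this equals $-\sum_{r\ge0}N_{BB}^rN_{B0}$, which has no zero entry. With probability tending to one, triple selection therefore retains every $Z_j$ and returns $\hat\alpha(\{1,\dots,p\})$. Both selection statements carry over to (5) by contiguity. ∎
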